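# Learning Distributions from Random Walks in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hidden centers problem of Ergün, Kumar and Rubinfeld, a learner sees the endpoints of length-$l$ random walks that start at $k$ unknown nodes of a graph of degree $d$. Known methods take time at least $kd^l$, the possible size of the support. We learn the distribution to any accuracy in KL-divergence in time $kd^{3l/4}$, up to polynomial factors. The algorithm needs no assumption on expansion or conditioning, and it is agnostic. We show that the exponent $3/4$ is optimal for learners that access the graph by probes and return an efficient generator or evaluator. We also determine the trade-off between the running time and the number of samples, and between the running time and the number of centers in the hypothesis.

## 1 INTRODUCTION

In this paper, we determine the complexity of the *hidden centers* problem on bounded degree graphs. The problem was posed by Ergün, Kumar and Rubinfeld [7] in the distribution learning framework of Kearns *et al.* [10]. A sample is produced by choosing one of $k$ unknown centers in a graph with $N$ nodes and degree $d$, walking $l$ random steps from it, and reporting the final node. The graph may be huge, so the running time should depend only on $\log N$.

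The main theorem of [7] (Theorem 7 there) treats uniform transition probabilities and equally likely centers. Its algorithm lists the nodes that lie $l$ steps behind each sample and solves a set cover problem. It takes time polynomial in $kd^l$ and achieves KL-divergence $\rho+\epsilon$. The term $\rho$ can be of order $l\log d$, and more samples do not make it vanish.

Later general-purpose methods can remove $\rho$. The target has at most $kd^l$ points in its support, so a smoothed histogram learns it from roughly that many samples; Mourtada [13] gives high-probability bounds of this kind. The target is also a mixture of known distributions. Such mixtures have been studied through greedy algorithms [4, 12], multiplicative updates [14], maximum likelihood [6], and most recently covering arguments that give optimal rates without any boundedness assumption [5]. These methods work from a list of possible components, and a single sample may already have $d^l$ possible centers. All of these routes therefore cost at least $kd^l$ in the worst case. Bidirectional search saves a square root when estimating transition probabilities [2, 3], but it needs to know where the walk starts. We know of no earlier learner with an exponent smaller than one, and of no earlier lower bound on the exponent.

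We show that the right exponent is $3/4$. More generally, for each integer $0\le h\le l/2$ we give an algorithm with error $\epsilon$ and the following costs (Theorem 7). Factors polynomial in $d$, $l$, $\log N$ and $1/\epsilon$ are omitted.

| | time | samples | centers in the hypothesis |
|---|---|---|---|
| general $h$ | $kd^{\,l-h/2}$ | $kd^h$ | $kd^h$ |
| $h=\lfloor l/2\rfloor$ | $kd^{3l/4}$ | $kd^{l/2}$ | $kd^{l/2}$ |

Next, we prove matching lower bounds on the time, which hold even for constant $L_1$ error and unlimited computation between probes (Theorem 13).

The algorithm lets walks start partway along their route. It rests on a dichotomy. If many of the nodes behind a typical sample would improve the current hypothesis, then random backward walks find enough of them to make progress. If few would, then a backward search can discard all the others and still reach every center that matters.

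Several ingredients come from earlier work. Growing a mixture greedily goes back to Li and Barron [12]. Our insertion routine is a version of adaptive sequencing and threshold sampling from submodular maximization [1, 8]. The union bound in Lemma 9 is the sample-and-prune argument of Kumar *et al.* [11]. Lemma 5 is a bidirectional computation as in [2]. The lower bound counts collisions in the manner of Goldreich and Ron [9] and Shoup [15].

### 1.1 APPLICATIONS

We note what the results give in the settings considered in [7].

**Bounded Degree Graphs.** The class in the main theorem of [7] can be learned to arbitrary accuracy in time sublinear in $d^l$. Our hard instances lie in that class, so the exponent is optimal for it as well.

**Ill-Conditioned Chains.** The linear algebra algorithms of [7] need nonsingular, well-conditioned matrices. Our algorithm accepts arbitrary transition probabilities and arbitrary weights on the centers. It learns the distribution and does not identify the centers, which need not be unique.

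**Noise Processes.** A walk from a prototype is usually only an approximate description of noisy data. Our guarantee holds for every target: the hypothesis is within $\epsilon$ of the best explanation that uses $k$ centers.

## 2 PRELIMINARIES

For distributions $D_1,D_2$ on a finite set, let

$$L_1(D_1,D_2)=\sum_x|D_1(x)-D_2(x)|,\qquad \mathrm{KL}(D_1\|D_2)=\sum_x D_1(x)\ln\frac{D_1(x)}{D_2(x)}.$$

Pinsker's inequality states that $L_1\le\sqrt{2\,\mathrm{KL}}$. We prove upper bounds for KL and lower bounds for $L_1$, so each applies to both measures.

The *mass* of a nonnegative function is the sum of its values. The notation $\tilde O$ hides factors polynomial in $l$, $\log N$, $1/\epsilon$ and $\log(1/\delta)$, which we have not optimized. It hides no power of $k$ or $d$. Operations on real numbers have unit cost. We assume $2\le d\le N$, $k\le N$ and $0<\epsilon,\delta<1$.

## 3 THE RANDOM WALK MODEL

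**Distributions Generated by Random Walks.** Let $P$ assign transition probabilities to the edges of a directed graph with $N$ nodes, all of indegree and outdegree at most $d$. (Only the outdegree bound is stated in [7], but the running time of the backward enumeration there also needs the indegree bound.) Write $P^j(u,x)$ for the probability that a walk from $u$ is at $x$ after $j$ steps. Call $u$ a *$j$-ancestor* of $x$ if $P^j(u,x)>0$.

**Definition 1** *For a distribution $K$ on the nodes, $\mathrm{rw}(P,j,K)=\sum_uK(u)P^j(u,\cdot)$. The class $\mathcal C^{l,k}(P)$ consists of the distributions $\mathrm{rw}(P,l,K)$ for which $K$ is supported on at most $k$ nodes, called centers.*

**The Learning Model.** The learner knows $N,d,l,k$ and has two *operations*. It may draw an independent sample from the target $D_T$. It may also *probe* a node, and receive its sets of in-neighbors and out-neighbors together with the probabilities on those edges. It outputs a hypothesis $D_H$. A *generator* for $D_H$ is a randomized program whose output has distribution $D_H$. An *evaluator* is a program that computes $D_H(x)$ from $x$. Both may probe the graph, and neither may sample from $D_T$.

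## 4 RELATIONSHIPS BETWEEN GAIN AND LIKELIHOOD

In this section we define a measure of the benefit of adding a component to a hypothesis. We relate it to the likelihood, and we show how to estimate it for many nodes together.

### 4.1 GAIN VERSUS LIKELIHOOD

Let $\mathcal L(q)=\mathrm E_{x\sim D_T}[\ln q(x)]$. For distributions $D,D'$ at finite divergence from $D_T$,

$$\mathrm{KL}(D_T\|D)-\mathrm{KL}(D_T\|D')=\mathcal L(D')-\mathcal L(D).$$

**Definition 2** *For functions $q>0$ and $f\ge0$ on the nodes, the* gain *of $f$ over $q$ is*

$$\Phi_q(f)=\mathop{\mathrm E}_{x\sim D_T}\left[1-e^{-f(x)/q(x)}\right].$$

**Fact 3** *The gain is nondecreasing in $f$ and nonincreasing in $q$. Moreover,*

*(a) $\Phi_q(f+f')\le\Phi_q(f)+\Phi_q(f')$;*

*(b) $\Phi_q(f)\le D_T(\{x:f(x)>0\})$;*

*(c) $\Phi_q(f)\le\mathcal L(q+f)-\mathcal L(q)$.*

These hold because $1-e^{-t}$ is increasing and subadditive on $t\ge0$, and is at most $\min\{1,\ln(1+t)\}$. The next lemma is a converse to (c).

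**Lemma 4** *Let $D$ be a distribution, let $0<\eta\le1$, and suppose that $1+\ln(1+1/q(x))\le\Lambda$ for all $x$. Then*

$$\mathcal L(D)-\mathcal L(q)\le(1+\Lambda\eta)\,\frac{\Phi_q(\eta D)}{\eta}-1.$$

**Proof.** Fix $x$, and put $R=D(x)/q(x)$ and $\psi=(1-e^{-\eta R})/\eta$. Since $e^{-t}\le1/(1+t)$, we have $\psi\ge R/(1+\eta R)$. Hence

$$\ln R\le\ln\psi+\ln(1+\eta R)\le\psi-1+\ln(1+\eta R).$$

The inequality $\ln(1+t)\le t$ can be rewritten as $\ln(1+t)\le(1+\ln(1+t))\,t/(1+t)$. At $t=\eta R\le1/q(x)$ it gives $\ln(1+\eta R)\le\Lambda\eta\psi$. Now take expectations over $x\sim D_T$. □

### 4.2 ESTIMATING MANY GAINS AT ONCE

The matrix of transition probabilities from candidate nodes to samples will be too large to write down. We can still multiply by it.

**Lemma 5** *Let $U,W$ be sets of nodes and let $j\le l$. The matrix $(P^j(u,x))_{u\in U,x\in W}$, or its transpose, can be multiplied by a vector in time $\tilde O\big(|U|+|W|+\sqrt{|U||W|d^{j+1}}\big)$.*

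**Proof.** Let $f$ be supported on $W$, and fix $0\le i\le j$. Compute $P^{j-i}f$ by propagating $f$ backward, in time $\tilde O(|W|d^{j-i})$. For $t\le i$, list the set $U_t$ of nodes reachable from $U$ in exactly $t$ steps. For $t=i-1,\dots,0$, compute $P^{j-t}f$ on $U_t$ from the values on $U_{t+1}$. This takes time $\tilde O(|U|d^i)$.

If the real number $i$ that equates the two costs lies in $[0,j]$, round it to the nearest integer. Otherwise one of the choices $i=0$, $i=j$ costs $\tilde O(|U|+|W|)$. For the transpose, reverse the edges. □

The gain is not linear in the entries of this matrix. It can, however, be read from the Laplace transform of a statistic that is linear in them.

**Lemma 6** *Let $n\ge4$ be an integer, $j\le l$, $\gamma>0$ and $0\le\tau\le2-\gamma$. Put $\Delta(v)=n\,\Phi_q(P^j(v,\cdot)/n)$. Given a set $C$ of nodes, there is a test that with probability at least $1-\beta$ accepts every $v\in C$ with $\Delta(v)\ge\tau+\gamma$ and rejects every $v\in C$ with $\Delta(v)\le\tau$. It has $O(\gamma^{-2}\ln(N/\beta))$ rounds. Each round draws $n$ samples, evaluates $q$ on them, and takes further time $\tilde O\big(|C|+n+\sqrt{|C|\,n\,d^{j+1}}\big)$.*

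**Proof.** In one round, draw $x_1,\dots,x_n$ and use Lemma 5 to compute

$$X_v=\frac1n\sum_{i=1}^n\frac{P^j(v,x_i)}{q(x_i)}\qquad\text{for all }v\in C.$$

By independence, $\mathrm E[e^{-X_v}]=\varphi(\Delta(v))$, where $\varphi(t)=(1-t/n)^n$. This function decreases on $[0,n]$, and on $[0,2]$ it satisfies $-\varphi'\ge(1-2/n)^n\ge1/16$.

By Hoeffding's inequality and a union bound, with probability $1-\beta$ the average of $e^{-X_v}$ over the rounds is within $\gamma/64$ of its expectation for every $v\in C$. Accept $v$ if this average is below $\varphi(\tau+\gamma/2)$. □

## 5 HIDDEN CENTERS VIA PRUNED SEARCH

In this section $D_T$ is an arbitrary distribution on the nodes. Fix an integer $0\le h\le l/2$, and set

$$\gamma=\frac{\epsilon}{200},\quad T=\Big\lfloor\frac{\ln N}{\gamma^2}\Big\rfloor+1,\quad \Lambda=2+\ln N+2\gamma T,\quad \eta=\frac\gamma\Lambda,\quad \zeta=\frac1{100\,T(h+1)},$$

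$$n_s=\Big\lceil\frac{(2h+3)k}{\gamma\eta}\Big\rceil d^s,\qquad r=n_h\Big\lceil\ln\frac{N+1}\zeta\Big\rceil,\qquad m=n_0\Big\lceil\ln\frac k\zeta\Big\rceil.$$

Thus $n_s=\tilde O(kd^s)$, $r=\tilde O(kd^h)$ and $m=\tilde O(k)$. We use three thresholds, $\tau_1=1+25\gamma$, $\tau_2=1+26\gamma$ and $\tau_3=1+27\gamma$.

For a *level* $0\le s\le h$ and a node $v$, let $p_{s,v}=P^{l-s}(v,\cdot)$. This is the distribution of the endpoint of a walk that is at $v$ at time $s$. The algorithm maintains a positive function $q$, which need not have mass 1. To *insert* $v$ at level $s$ is to add $p_{s,v}/n_s$ to $q$. The *score* of $v$ at level $s$ is the gain of this insertion per unit of mass:

$$\Delta_q(s,v)=n_s\,\Phi_q(p_{s,v}/n_s).$$

Insertions can only lower scores. Let $\mathrm{Test}(s,C,\tau)$ be the set accepted by the test of Lemma 6 with $n=n_s$, $j=l-s$ and the current $q$.

A *backward walk to level $s$* starts at a fresh sample and makes $l-s$ moves. Each move picks $i\in\{1,\dots,d\}$ uniformly and goes to the $i$th in-neighbor. If that neighbor does not exist, the walk returns nothing. Let $\nu_s(v)$ be the probability that it returns $v$. Then

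$$\Pr_{x\sim D_T}[\,v\text{ is an }(l-s)\text{-ancestor of }x\,]\le d^{l-s}\nu_s(v).\tag{1}$$

**Saturating a Set.** The routine $\mathrm{Saturate}(s,C)$ sets $S=\mathrm{Test}(s,C,\tau_1)$ and runs *stages* until $S$ is empty. A stage is a sequence of *batches*. If $i$ insertions have been made so far in the stage, the next batch inserts $1+\lfloor\gamma i\rfloor$ independent uniform elements of $S$ at level $s$, one at a time. It then computes $S'=\mathrm{Test}(s,S,\tau_1)$. If $|S'|<(1-\gamma)|S|$, the stage ends and $S'$ replaces $S$. Otherwise the stage continues with the same $S$.

**Algorithm.** A *run* starts with $q\equiv1/N$ and performs at most $T$ *phases*. A phase has three steps.

1. For $s=1,\dots,h$, collect the results of $r$ backward walks to level $s$ in a set $C$, and call $\mathrm{Saturate}(s,C)$.
2. Draw $m$ samples, and let $F_h$ be the set of all their $(l-h)$-ancestors. For $s=h,\dots,1$, let $F_{s-1}$ be the set of in-neighbors of $\mathrm{Test}(s,F_s,\tau_2)$. If one of these tests accepts more than $md^{l-h}/\zeta$ nodes, the run *overflows* and fails.
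3. Call $\mathrm{Saturate}(0,F_0)$.

As soon as the mass inserted during a phase reaches $\gamma$, the phase is *interrupted*: $q$ is normalized to mass 1 and the next phase begins. If a phase completes its three steps, the run normalizes $q$ and returns it. If all $T$ phases are interrupted, the run fails.

The algorithm makes $\lceil\ln(2/\delta)\rceil$ independent runs. Among the returned hypotheses, it outputs the one with the largest likelihood on a fresh validation sample.

**Theorem 7** *For every $P$, every target $D_T$ and every integer $0\le h\le l/2$, the algorithm uses $\tilde O(kd^h)$ samples and time $\tilde O(kd^{\,l-h/2+1})$. With probability at least $1-\delta$ its output satisfies*

$$\mathrm{KL}(D_T\|D_H)\le\inf_{D\in\mathcal C^{l,k}(P)}\mathrm{KL}(D_T\|D)+\epsilon.$$

*The hypothesis is a mixture of the uniform distribution and $\mathrm{rw}(P,l-h,K')$, where $K'$ is supported on $\tilde O(kd^h)$ nodes. It comes with a generator that makes at most $l$ probes and an evaluator that takes time $\tilde O(d^{h/2})$.*

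The main step is the following guarantee for a single run. We choose $\beta$ in Lemma 6 so that, with probability at least $9/10$, no test in the run errs. We verify below that a run makes only $\tilde O(1)$ tests.

**Theorem 8** *Fix $D^*=\mathrm{rw}(P,l,K)\in\mathcal C^{l,k}(P)$. With probability at least $3/4$, a run returns a distribution $D_H$ with $\mathcal L(D^*)-\mathcal L(D_H)\le31\gamma$.*

We prove it in three lemmas. The search stays small, some phase completes, and a completed phase leaves $D^*$ with little gain.

**Lemma 9** *The probability that no test errs and the run overflows is at most $2/100$.*

**Proof.** Let $Z_s(q)=\{v:\Delta_q(s,v)\ge\tau_2\}$. Consider level $s$ of Step 1, and condition on the history before $C$ is drawn. If the call to Saturate is not interrupted, it makes at most $n_s$ insertions. The resulting function therefore belongs to a family of at most $(N+1)^{n_s}$ functions, and this family does not depend on $C$.

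For each member $q'$ of the family with $\nu_s(Z_s(q'))>d^{s-h}$, the probability that $C$ misses $Z_s(q')$ is at most

$$\exp(-rd^{s-h})\le\big(\zeta/(N+1)\big)^{n_s}.$$

So, except with probability $\zeta$, the set $C$ meets all such $Z_s(q')$. But when Saturate ends, every node of $C$ has been rejected at some time. If the tests are correct, its score was then below $\tau_2$, and it still is. Hence

$$\nu_s(Z_s(q))\le d^{s-h}.\tag{2}$$

Later insertions only shrink $Z_s(q)$, so (2) still holds at the start of Step 2.

The function $q$ does not change during Step 2. By (1) and (2), the expected number of nodes of $Z_s(q)$ that are $(l-s)$-ancestors of one of the $m$ new samples is at most $md^{l-h}$. This number exceeds $md^{l-h}/\zeta$ with probability at most $\zeta$. Every node accepted by a correct test at level $s$ is such a node. Summing over levels and phases gives $2Th\zeta\le2/100$. □

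**Lemma 10** *The probability that no test errs and all $T$ phases are interrupted is at most $1/10$.*

**Proof.** Call an insertion *safe* if, just before its node is drawn, at least $(1-\gamma)|S|$ nodes of $S$ have score above $\tau_1$. Call it *wasted* if it is safe but the node drawn has score at most $\tau_1$. Given the past, an insertion is wasted with probability at most $\gamma$. Each phase inserts mass at most $\gamma+1/n_0\le2\gamma$. The expected wasted mass is therefore at most $2\gamma^2T$, and with probability at least $9/10$ the wasted mass is at most $20\gamma^2T$.

Suppose that this bound holds, that no test errs, and that all phases are interrupted. The total inserted mass $\mu$ is then at least $\gamma T$, so the wasted mass is at most $20\gamma\mu$.

In any stage, every batch but the last is followed by a test that accepts at least $(1-\gamma)|S|$ nodes. Since scores only decrease, all insertions in those batches are safe. The first insertion of the last batch is also safe, by the test that precedes it. Thus at most a $\gamma$ fraction of the insertions in each stage are unsafe.

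It follows that mass at least $(1-21\gamma)\mu$ is inserted at score above $\tau_1$. By Fact 3(c), these insertions raise $\mathcal L(q)$ by at least $\tau_1(1-21\gamma)\mu$ in total, and the other insertions do not lower it. Normalizing a function of mass $1+a$ lowers $\mathcal L$ by $\ln(1+a)\le a$. The net increase is at least

$$\big((1+25\gamma)(1-21\gamma)-1\big)\mu\ge\gamma\mu\ge\gamma^2T>\ln N.$$

This is impossible, because $\mathcal L(q)$ starts at $-\ln N$ and is at most 0 for every distribution $q$. □

**Lemma 11** *The probability that no test errs and a phase completes with $\Phi_q(\eta D^*)>(1+28\gamma)\eta$, before the final normalization, is at most $1/100$.*

**Proof.** Condition on the history up to the start of Step 2 of a phase. Call a pair $(s,v)$ *high* if the score of $v$ at level $s$ is at least $\tau_3$ at that moment. Call a path $v_0,\dots,v_l$ *open* if $(s,v_s)$ is high for all $1\le s\le h$. For a center $u$ of $K$, let $O_u$ be the set of endpoints of open paths from $u$.

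Except with probability $ke^{-m/n_0}\le\zeta$, the $m$ samples meet every $O_u$ with $D_T(O_u)\ge1/n_0$. Assume that they do. If an open path ends at a sample, then $v_h\in F_h$, and correct tests give $v_{h-1}\in F_{h-1},\dots,v_0\in F_0$. So every center $u\notin F_0$ has $D_T(O_u)<1/n_0$.

Consider the walk that generates $D^*$. Stop it at time 0 if it starts in $F_0$. Otherwise stop it at the first time $s\in\{1,\dots,h\}$ at which $(s,v_s)$ is not high, if there is one. Let $w_{s,v}$ be the probability of stopping at time $s$ at node $v$. By the Markov property,

$$D^*=\sum_{s=0}^h\sum_vw_{s,v}\,p_{s,v}+f,$$

where $f$ is the contribution of the open paths that start outside $F_0$. The support of $f$ has $D_T$-probability at most $k/n_0$. At level $s$, at most $kd^s$ of the weights $w_{s,v}$ are nonzero.

Let $q$ be the function at the end of Step 3. Every pair with $w_{s,v}>0$ has $\Delta_q(s,v)\le\tau_3$. For $s\ge1$ this is because the pair is not high, and for $s=0$ it is because $F_0$ has been saturated. By monotonicity and Fact 3(a), such a pair satisfies

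$$\Phi_q(\eta w_{s,v}p_{s,v})\le\lceil\eta w_{s,v}n_s\rceil\,\frac{\tau_3}{n_s}\le\tau_3\Big(\eta w_{s,v}+\frac1{n_s}\Big).$$

Summing with Fact 3(a) and (b), and using $\tau_3\le2$, we get

$$\Phi_q(\eta D^*)\le\tau_3\eta+2\sum_{s=0}^h\frac{kd^s}{n_s}+\frac k{n_0}=\tau_3\eta+\frac{(2h+3)k}{n_0}\le(1+28\gamma)\eta.$$

The exceptional probability, summed over all phases, is at most $T\zeta\le1/100$. □

**Proof** (of Theorem 8)**.** With probability at least $1-0.1-0.02-0.1-0.01>3/4$, some phase completes with $\Phi_q(\eta D^*)\le(1+28\gamma)\eta$. A run makes at most $T$ normalizations, each by a factor of at most $1+2\gamma$. So at all times

$$q(x)\ge e^{-2\gamma T}/N=e^{2-\Lambda}.\tag{3}$$

Lemma 4 therefore applies, and gives $\mathcal L(D^*)-\mathcal L(q)\le(1+\gamma)(1+28\gamma)-1\le30\gamma$. The mass of $q$ is below $1+\gamma$, so the final normalization costs at most $\gamma$. □

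**Proof** (of Theorem 7)**.** *Accuracy.* Take $D^*$ within $\epsilon/4$ of the infimum, or arbitrary if the infimum is infinite. With probability $1-\delta/2$, some run satisfies Theorem 8. By (3), the logarithm of every returned hypothesis takes values in $[-\Lambda,0]$. By Hoeffding's inequality, $O(\Lambda^2\epsilon^{-2}\ln(2/\delta))$ validation samples estimate all their values of $\mathcal L$ to within $\epsilon/4$, with probability $1-\delta/2$. The total excess is at most $\epsilon/4+31\gamma+\epsilon/2\le\epsilon$.

*Representation.* We store $q$ in the form $\lambda/N+\sum_vw(v)p_{h,v}$. An insertion at level $s$ is propagated forward to level $h$. It touches at most $d^{h-s}$ nodes there, which is $n_h$ times its mass. Hence $w$ has at most $2\gamma Tn_h=\tilde O(kd^h)$ nonzero entries, and all insertions together take time $\tilde O(kd^h)$.

*Number of tests.* A call to Saturate has $O(\gamma^{-1}\ln N)$ stages, since each shrinks $S$ by a factor $1-\gamma$. A stage has $O(\gamma^{-1}\ln n_h)$ batches, since each multiplies the number of insertions by at least $1+\gamma$ and that number stays at most $n_h$. So a run makes $\tilde O(1)$ tests. The bound on the number of samples follows.

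*Time.* The backward walks and the construction of the sets $F_s$ take time $\tilde O(kd^{h+1}+kd^{l-h+1})$. Since $h\le l-h$, every tested set has size $\tilde O(kd^{l-h+1})$. Apart from the evaluations of $q$, a test at level $s$ therefore takes time

$$\tilde O\Big(kd^{l-h+1}+\sqrt{kd^{l-h+1}\cdot kd^s\cdot d^{l-s+1}}\Big)=\tilde O(kd^{\,l-h/2+1}).$$

By Lemma 5, evaluating $q$ on $\tilde O(kd^h)$ samples takes time $\tilde O(kd^{(l+h+1)/2})$. This is within the same bound because $h\le l/2$, and it also covers validation.

*Output.* The generator either picks a uniform node, or picks a node with probability proportional to $w$ and walks $l-h$ steps. For the evaluator, we propagate $w$ forward $l-h-\lfloor h/2\rfloor$ steps and store the result. This takes time $\tilde O(kd^{\,l-\lfloor h/2\rfloor})$. The value $D_H(x)$ is then found by a backward search of depth $\lfloor h/2\rfloor$ from $x$. □

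Taking $h=\lfloor l/2\rfloor$ gives the fastest version.

**Corollary 12** *The class $\mathcal C^{l,k}(P)$ can be learned to any accuracy $\epsilon$ in KL-divergence or in the $L_1$-norm, with a generator and an evaluator, from $\tilde O(kd^{l/2})$ samples in time $\tilde O(kd^{(3l+5)/4})$.*

## 6 LOWER BOUNDS VIA UNFOLDING

In this section we show that the exponents above cannot be improved. Call a learner *successful* if, for every $P$ and every target in $\mathcal C^{l,k}(P)$, it outputs a distribution $D_H$ with $L_1(D_T,D_H)\le1/4$ with probability at least $3/4$. We count only samples and probes.

**Theorem 13** *There are absolute constants $c>0$ and $l_0$ such that the following hold for all $k\ge1$, $d\ge2$, $l\ge l_0$ and integers $1\le h\le(l-1)/2$.*

*(a) A successful learner whose output is a generator, or an evaluator, making at most $cd^{l/4-2}$ probes per call needs more than $ckd^{3l/4-3}$ operations.*

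*(b) A successful learner that outputs such a generator and draws at most $ckd^h$ samples needs more than $ckd^{\,l-h/2-2}$ operations.*

*(c) A successful learner that outputs a mixture of the uniform distribution and of walks, of any lengths, from at most $ckd^h$ nodes needs more than $ckd^{\,l-h/2-2}$ operations.*

*The hard instances have equally likely centers, equal transition probabilities out of each node, and $\log N=O(\log k+l^2\log^2d)$.*

Some limit on the probes made by the hypothesis is necessary in (a) and (b). Without one, the learner could store its samples and leave all the work to the hypothesis. The limit above admits every hypothesis that makes $\mathrm{poly}(d,l)$ probes, once $l$ is large.

### 6.1 THE HARD GRAPH

Let $a\ge h\ge1$ with $a+h\le l-1$, and put $A=d^a$ and $B=d^h$. We assume $A\ge10^4$. Each center will spread its walks over $B$ *blocks* of $A$ nodes. It will be hard to move from one block to another, and hard to tell the block of a sample from a decoy block attached to the same sample.

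**The Group.** Let $b=h\lceil\log_2d\rceil$. Let $\Gamma_0$ be the Heisenberg group on $\mathbb Z_A\times\mathbb Z_A^b\times\mathbb Z_A^b$, with product

$$(x,u,z)(x',u',z')=(x+x',\,u+u',\,z+z'+xu').$$

Let $H$ be the subgroup $\{(x,0,0)\}$. Each of its elements factors uniquely over $H_1\cdots H_a$, where $H_j=\{(id^{j-1},0,0):0\le i<d\}$.

Split the $b$ coordinates into $h$ equal parts. Let $Y_j$ consist of $d$ elements $(0,u,0)$ whose vectors $u$ are distinct, 0/1-valued and supported on the $j$th part. Then $Y=Y_1\cdots Y_h$ has $B$ elements, each with a unique factorization. The $AB$ products $y\xi$ with $y\in Y$ and $\xi\in H$ are distinct.

**Lemma 14** *Let $(y,y')$ be a uniform pair of distinct elements of $Y$, and let $\xi,\xi'$ be uniform in $H$, the three choices being independent. Then $(y'\xi')^{-1}y\xi$ takes each value with probability at most $2/(A^2B)$.*

**Proof.** Write $\xi=(x,0,0)$, $\xi'=(x',0,0)$ and $y'^{-1}y=(0,u,0)$. The product equals $(x-x',u,-x'u)$. Some coordinate of $u$ is $\pm1$, so the product determines $u$, $x'$ and $x$. Each value of $u$ has probability at most $1/(B-1)\le2/B$. □

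Let $\Sigma=\{1,\sigma\}$ and $\Gamma=(\Gamma_0\times\Gamma_0)\rtimes\Sigma$, where conjugation by $\sigma$ swaps the two factors. We identify $\Gamma_0$ with the first factor. Every coset $g\Sigma$ contains exactly one element of $\Gamma_0\times\Gamma_0$. For $g,\xi\in\Gamma_0$, this element is $(g,1)$ for the coset $g\Sigma$ and $(g,\xi)$ for the coset $g\sigma\xi\Sigma$.

**The Graph.** Let $C_1,\dots,C_{l-1}$ be the sequence consisting of $l-1-a-h$ copies of $\{1\}$, then $Y_1,\dots,Y_h$, then $H_1,\dots,H_a$. For $g\in\Gamma$, the graph $G$ has nodes $(i,g)$ for $0\le i\le l-1$, and nodes $(l,g\Sigma)$ and $(l+1,g\Sigma)$. Its edges are

$$(i-1,g)\to(i,gg')\ \text{ for }g'\in C_i,\qquad(l-1,g)\to(l,g\Sigma)\to(l+1,g\Sigma),$$

together with a self-loop at each node of layer $l+1$. Transitions are uniform, and all indegrees and outdegrees are at most $d$.

The group $\Gamma$ acts on $G$ by automorphisms through left multiplication. At most two of its elements carry a given node to another given node.

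Let $o=(l,\Sigma)$ and $\Omega_0=\{(l,\xi\Sigma):\xi\in H\}$. The description of the cosets shows that

$$\Omega_0\cap\sigma\Omega_0=\{o\}.\tag{4}$$

A walk of length $l$ from $(0,1)$ ends uniformly in the union of the $B$ disjoint sets $y\Omega_0$, $y\in Y$.

An *instance* is a graph together with a family of disjoint blocks of $A$ nodes. Its target is uniform on their union. Let $\mathcal I_0$ be $G$ with the single block $\Omega_0$, and let $\mathcal I_1$ be $G$ with the blocks $y\Omega_0$. Write $n\mathcal I$ for the disjoint union of $n$ copies of $\mathcal I$. The hard instance is $k\mathcal I_1$.

### 6.2 THREE GAMES

Give the nodes of an instance independent uniform names in $[0,1]$. A *player* is a randomized procedure that draws samples, makes probes, and finally outputs a list of nodes. It sees only names, and it may probe or list only names that it has been shown. We record four quantities:

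- $\mathsf{len}$ is the length of the list;
- $\mathsf{smp}$ is the number of samples drawn;
- $\mathsf{new}$ is the number of blocks containing a listed node that was never drawn as a sample;
- $\mathsf{cov}$ is the number of nodes in blocks that are reachable from listed nodes.

The three payoffs are

$$\Pi_1=\mathsf{new}-\tfrac12\mathsf{len},\qquad\Pi_2=\Pi_1-\mathsf{smp},\qquad\Pi_3=\mathsf{cov}/A-5\,\mathsf{len}.$$

Let $\mathrm{val}_j(\mathcal I,t)$ be the supremum of $\mathrm E[\Pi_j]$ over players making at most $t$ operations, divided by the number of blocks. Put $\theta=10^{-3}$.

**Theorem 15** *Let $t=\theta^3A\sqrt B/d$. Then $\mathrm{val}_j(k\mathcal I_1,kt)\le3\theta$ for $j=2,3$. The same holds for $j=1$ if $A=B$.*

The proof uses two reductions and a bound for a single block.

**Lemma 16** *For all $\mathcal I,n,t,j$, we have $\mathrm{val}_j(n\mathcal I,nt)\le\mathrm{val}_j(\mathcal I,t/\theta)+\theta$.*

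**Proof.** Given a player for $n\mathcal I$, play on $\mathcal I$ as follows. Place the given instance at a uniform position among the $n$ copies and simulate the others. Route each sample request to a uniform copy, and list the nodes that fall in the given copy.

The position is independent of the simulated play, and payoffs add over copies. So the expected payoff per block is preserved, and the expected number of real operations is at most $t$. Stop with an empty list if this number is about to exceed $t/\theta$. That happens with probability at most $\theta$, and it loses at most 1 per block. □

For the second reduction, let $\alpha_1,\dots,\alpha_n$ be jointly distributed random automorphisms of $G$. They define a map $\alpha:nG\to G$ that applies $\alpha_i$ on the $i$th copy. Let $z_1,z_2,\dots$ be a random sequence of nodes of $nG$, independent of $\alpha$.

In the *unfolded play*, a player works on $nG$ and receives the samples $z_1,z_2,\dots$. This play is independent of $\alpha$. In the *real play*, the player works on $G$ and receives $\alpha(z_1),\alpha(z_2),\dots$. Let $\Pi_j'$ be the payoff in $G$ computed from the images under $\alpha$ of the samples and the list of the unfolded play.

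**Lemma 17** *Suppose that $\Pr[\alpha_i(u)=\alpha_{i'}(v)]\le\kappa$ for all $i\ne i'$ and all nodes $u,v$. For a player making at most $t$ operations, the two plays can be coupled so that the real payoff equals $\Pi_j'$, except with probability $2d^2t^2\kappa$.*

**Proof.** Use the same coins in both plays. When the unfolded play first shows a node $z$, give $\alpha(z)$ the same name in the real play. Do this as long as $\alpha$ is injective on the nodes shown. From the first operation at which injectivity fails, continue the real play with independent names.

Each newly shown node receives a fresh uniform name, so both plays have the correct distribution. Since the $\alpha_i$ are automorphisms, the transcripts agree unless injectivity fails. The unfolded play shows at most $2dt$ nodes, and they are independent of $\alpha$. Two nodes of the same copy never collide. A union bound over the other pairs gives $2d^2t^2\kappa$. □

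**Lemma 18** $\mathrm{val}_1(\mathcal I_0,t)\le4d^2t^2/A$.

**Proof.** A list of two or more nodes has payoff at most 0, so we may assume $\mathsf{len}\le1$. Payoffs then lie in $[-\frac12,\frac12]$.

Take $n=\lceil t\rceil$, and let $z_i$ be the node $o$ of the $i$th copy. Let $\alpha_i$ be multiplication by $\xi_i\sigma^{e_i}$, where the $\xi_i\in H$ and $e_i\in\{0,1\}$ are uniform and independent. The real samples are then independent and uniform on $\Omega_0$. The randomness of $\xi_i$ gives $\kappa=2/A$.

Condition on the unfolded play, and suppose that it lists the node $u$ of copy $i$. The $i$th sample must have been drawn, since that is the only way to enter copy $i$. If $u=o$, its image is a sample and earns nothing. Otherwise its image lies in $\Omega_0$ exactly when $\sigma^{e_i}u\in\Omega_0$. By (4), this holds for at most one value of $e_i$. Hence $\mathrm E[\Pi_1']\le0$, and Lemma 17 completes the proof. □

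**Proof** (of Theorem 15)**.** Put $t_1=t/\theta$. By Lemma 16 it is enough to show that $\mathrm{val}_j(\mathcal I_1,t_1)\le2\theta$. We may assume $\mathsf{len}\le2B$ for $j=1,2$ and $\mathsf{len}\le B/5$ for $j=3$, since the empty list does better than a longer one.

Take $n=B$, and let $z_1,z_2,\dots$ be independent samples from the target of $B\mathcal I_0$. Let $y_1,\dots,y_B$ be a uniform ordering of $Y$. Let $\alpha_i$ be multiplication by $y_i\xi_i$, with independent uniform $\xi_i\in H$. Then $\alpha$ maps the blocks of $B\mathcal I_0$ bijectively onto those of $\mathcal I_1$, so the real play is a play on $\mathcal I_1$. By Lemma 14 we can take $\kappa=4/(A^2B)$. The coupling fails with probability at most $2d^2t_1^2\kappa=8\theta^4$.

Say that a node of copy $i$ *strays* if its image lies in $y_{i'}\Omega_0=\alpha_{i'}(\Omega_0)$ for some $i'\ne i$. A fixed node strays with probability at most $AB\kappa=4/A$. So the expected number of listed nodes that stray is at most $8B/A$.

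*Case $j=3$.* From a listed node of copy $i$, at most $AB$ nodes of layer $l$ are reachable. At most $A$ of them are mapped into $y_i\Omega_0$. In expectation, at most $4B\le4A$ of them stray. Hence $\mathrm E[\Pi_3']\le0$. Payoffs lie in $[-B,B]$, so $\mathrm{val}_3(\mathcal I_1,t_1)\le16\theta^4$.

*Case $j=2$.* A listed node that does not stray can earn credit only for the block of its own copy, and a sample was drawn from that copy. So $\Pi_2'$ is at most the number of listed nodes that stray. The real payoff is always at most $B$. Hence $\mathrm{val}_2(\mathcal I_1,t_1)\le8/A+8\theta^4\le2\theta$.

*Case $j=1$.* Any credit earned by a node that does not stray is also earned in the unfolded play, which is a play on $B\mathcal I_0$. Payoffs lie in $[-B,B]$, so

$$\mathrm{val}_1(\mathcal I_1,t_1)\le\mathrm{val}_1(B\mathcal I_0,t_1)+8/A+16\theta^4.$$

When $A=B$ we have $t_1/(\theta B)=\theta\sqrt A/d$. Lemmas 16 and 18 then bound the first term by $\theta+4\theta^2$. Since $8/A\le0.8\,\theta$, the sum is at most $2\theta$. □

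### 6.3 FROM LEARNERS TO PLAYERS

**Proof** (of Theorem 13)**.** For (a), take $a=h=\lfloor(l-1)/2\rfloor$. For (b) and (c), take $a=l-1-h$. With $t$ as in Theorem 15, we have $t\ge\theta^3d^{3l/4-5/2}$ in the first case and $t=\theta^3d^{\,l-h/2-2}$ in the second. Put $c=\theta^3/3$. Choose $l_0$ so that $A\ge10^4$ and $2l+1\le cd^{l/4-2}$.

Pad $kG$ with isolated nodes, each with a self-loop, until it has $N=(10^3k|G|)^2$ nodes. Then $\log N=O(\log k+l^2\log^2d)$. Label the nodes by a uniform bijection with $\{1,\dots,N\}$. The target is that of $k\mathcal I_1$. Its support $\Omega$ has $kB$ blocks and $kAB$ nodes.

Suppose that a successful learner violates the stated bound. It then makes at most $kt/3$ operations. Let $M=\lceil kB/10\rceil\le kB$. In both cases $M\cdot cd^{l/4-2}\le kt/3$, so each procedure below makes at most $kt$ operations. In particular, its samples cover at most a $\theta^3$ fraction of $\Omega$. We show that each procedure has expected payoff at least $0.004\,kB$.

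*Generators.* Run the learner, call its generator $M$ times, and list the results. If the list consisted of independent samples from $D_T$, its $i$th entry would repeat an earlier block with probability at most $(i-1)/(kB)$, which averages to at most $0.05$. We would then have $\mathrm E[\mathsf{new}]\ge0.94M$.

When the learner succeeds, each call can be coupled with a true sample so that the two differ with probability at most $1/8$. Then $\mathrm E[\mathsf{new}]\ge0.8M$. Overall,

$$\mathrm E[\Pi_1]\ge\tfrac34\cdot0.8M-\tfrac12M\ge0.01\,kB.$$

Under the assumption of (b), $\mathrm E[\Pi_2]\ge(0.01-c)kB$.

*Evaluators.* Run the learner to obtain an evaluator $E$, and make $M$ trials. A trial draws a sample, walks $a+1$ steps backward along uniformly chosen in-edges, and then walks $a+1$ random steps forward to a node $z$. It lists $z$ if $E(z)\ge1/(2|\Omega|)$.

If the sample is $(l,g\Sigma)$ with $g\in YH$, then $z$ is equally likely to be $(l,g\xi\Sigma)$ or $(l,g\sigma\xi\Sigma)$, with $\xi$ uniform in $H$. Call the trial *true* in the first case and *false* in the second. In a true trial $z$ is uniform on $\Omega$. In a false trial it is uniform on a set of $A|\Omega|$ nodes.

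To bound $\Pi_1$ from below, count $+\frac12$ for each listed true trial and $-\frac12$ for each listed false trial. Then subtract 1 for each true trial whose node is a sample or lies in the block of an earlier true trial. The expected subtraction per trial averages to at most $\frac12(0.05+1/A+\theta^3)\le0.03$.

When the learner succeeds, at least $3/4$ of $\Omega$ passes the threshold, and at most $2|\Omega|$ nodes pass it in all. The expected count per trial is then at least $\frac3{16}-\frac1{2A}$. When the learner fails, it is at least $-\frac14$. Hence

$$\mathrm E[\Pi_1]\ge\Big(\tfrac34\big(\tfrac3{16}-\tfrac1{2A}\big)-\tfrac1{16}-0.03\Big)M\ge0.04M\ge0.004\,kB.$$

*Few centers.* Run the learner and list the starting nodes of its hypothesis. The uniform distribution gives $\Omega$ probability at most $10^{-6}$. So when the learner succeeds, at least a $7/8-10^{-6}$ fraction of $\Omega$ is reachable from the list. Hence $\mathrm E[\Pi_3]\ge(\frac34\cdot0.87-5c)kB\ge kB/2$.

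*Removing the labels.* These procedures may use labels that they have not been shown, which players may not do. A player simulates such a procedure by giving each newly shown node a uniform unused label. It treats any other label as an isolated node, and omits such labels from its list. It also enforces the procedure's bounds on operations, samples and list length.

At most $2dkt+kB\le2k|G|$ labels appear in a play. A label that has not yet appeared belongs to $kG$ with conditional probability at most $2k|G|/N$. So the simulation is faithful except with probability $4\cdot10^{-6}$. The payoffs of these procedures lie in $[-kB,kB]$. The player therefore has expected payoff at least $(0.004-10^{-5})kB>3\theta kB$, which contradicts Theorem 15. □
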